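\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\M{\mathbb{M}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\U{\mathbb{U}}
\def\Z{\mathbb{Z}}
\def\cM{\mathcal{M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}

\title{Rigidity of Typical Manifolds of Positive Reach\\ in Dimension at Least Two and Every Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $2\le k<n$ and $\tau>0$, and consider the closed connected $k$-dimensional submanifolds of $\R^n$ with reach at least $\tau$, under the Hausdorff distance. We prove that a typical one, in the sense of Baire category, is rigid: a length-preserving embedding of it into $\R^n$ is either a rigid motion or has an image of reach zero. The result holds locally as well, and the codimension is arbitrary. In particular, a typical manifold cannot give up even one ambient dimension while keeping its geodesic distances and a positive reach, although Nash's theorem places every smooth manifold in a dimension that depends only on $k$. For images with a prescribed lower bound on the reach, an approximate form of rigidity holds on an open dense set of manifolds, and hence for a dense set of smooth ones. We discuss the consequences for dimensionality reduction.
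\end{abstract}

\noindent{\bf Keywords.} Reach, isometric embeddings, rigidity, Baire category, dimensionality reduction.

\medskip
\noindent{\bf AMS Subject Classification.} 53A07, 53C24, 53C42, 54E52, 94A12.

\section{Introduction}

Let $\M\subset\R^n$ be a closed $k$-dimensional submanifold with positive \emph{reach},\footnote{Reach, and the other terms used here, are defined in Section~\ref{sec:concepts}.} and let $\Phi:\M\to\R^m$ be an embedding such that
\begin{equation}\label{eq:path}
(1+\Delta)^{-1}\len(c)\le\len(\Phi\circ c)\le(1+\Delta)\len(c)
\qquad\text{for every curve }c.
\end{equation}
For small $\Delta\ge0$, such a map nearly preserves geodesic distances and volume. Every near-isometry of Euclidean distances satisfies \eqref{eq:path}, and producing such a map with $m<n$ is a basic aim of manifold learning.

Eftekhari and Wakin \cite{EW} asked which attributes of $\M$ survive a bi-Lipschitz map, and found that reach is the delicate one. They bounded the reach of the image from below for linear maps. They also showed by example that a nonlinear near-isometry can make it arbitrarily small, and noted that rolling up a sheet of paper does so with $\Delta=0$. These examples are poor choices of $\Phi$, and they do not say whether good nonlinear choices exist. Nash's theorem \cite{Nash56} suggests that in high codimension there should be many.

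\begin{itemize}
\item \textbf{Question:} Which maps into $\R^m$, $m\le n$, preserve lengths on $\M$ without destroying its reach?
\end{itemize}

For $k\ge2$ and a typical manifold of reach at least $\tau$, we show that only the rigid motions do. That is, for every embedding $\Phi$ satisfying \eqref{eq:path} with $\Delta=0$ and $m\le n$,
\[
\rch(\Phi(\M))>0\quad\Longrightarrow\quad m=n\ \text{ and }\ \Phi\text{ is a rigid motion}.
\]
The reach is therefore either preserved exactly or lost entirely. This is Theorem~\ref{thm:main}, which also applies to each connected open piece of $\M$. There is no assumption on the topology of $\M$ or on the codimension: a typical surface in $\R^{1000}$ is rigid. The rigidity theorems previously known to us all bound the codimension in terms of $k$.

``Typical'' is meant in the sense of Baire category, and in high codimension the rigid manifolds cannot be smooth. Smooth manifolds are nevertheless affected. Once a lower bound on the reach of the image is fixed, approximate rigidity holds on an open dense set of manifolds (Corollary~\ref{cor:stable}). Also, for $m<n$ and small $\Delta$, any smooth manifold with $k\ge2$ has a smooth $C^2$-small perturbation on which every map satisfying \eqref{eq:path} loses reach at an explicit rate (Theorem~\ref{thm:rate}).

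Section~\ref{sec:concepts} collects the background and Section~\ref{sec:results} states the results. Section~\ref{sec:discussion} compares them with earlier work and tests their hypotheses, and Section~\ref{sec:applications} returns to dimensionality reduction. The proofs are in the appendices.

\section{Necessary Concepts}\label{sec:concepts}

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|$ for their suprema. A map is $C^{1,1}$ if its derivative is locally Lipschitz. The metric induced by a map $F$ on a subset of $\R^k$ is $g_F:=DF^{T}DF$. A map $\Phi$ on a $C^{1,1}$ submanifold is a \emph{$C^{1,1}$ isometric immersion} if, for each $C^{1,1}$ local parametrization $F$, the map $G=\Phi\circ F$ is $C^{1,1}$ and $g_G=g_F$. A \emph{rigid motion} is a map $x\mapsto Ox+b$ with $O$ orthogonal. A set is \emph{full} if it lies in no affine hyperplane of $\R^n$.

\begin{definition}\textbf{\emph{(Reach \cite{Federer})}}
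The reach $\rch(\mathbb A)$ of a closed set $\mathbb A\subset\R^n$ is the supremum of the numbers $\rho$ such that each point at distance less than $\rho$ from $\mathbb A$ has a unique nearest point in $\mathbb A$.
\end{definition}

Let $\cM=\cM(k,n,\tau)$ be the set of compact, connected, $k$-dimensional $C^1$ submanifolds of $\R^n$ without boundary and with reach at least $\tau$. We give it the Hausdorff distance. Four known facts will be used.

\begin{enumerate}
\item[(R1)] A closed $C^1$ submanifold has reach at least $\tau$ if and only if $\dist(y-x,\T_x\M)\le|y-x|^2/(2\tau)$ for all $x,y\in\M$, where $\T_x\M$ is the tangent space \cite[Theorem 4.18]{Federer}.
\item[(R2)] If $\rch(\mathbb A)\ge\rho$, then points $x,y\in\mathbb A$ with $|x-y|\le\rho$ are joined in $\mathbb A$ by a curve of length at most $|x-y|(1+|x-y|^2/\rho^2)$ \cite[Theorem 1]{BLW}.
\item[(R3)] In a ball of uniform radius about any of its points, a member of $\cM$ is a graph over its tangent space, with uniformly Lipschitz derivative \cite{FILN,LW}. Hausdorff limits keep the bound on the reach \cite[Theorem 4.13]{Federer}. By the Arzel\`a--Ascoli theorem, $\cM$ is therefore complete, and convergence in $\cM$ is $C^1$ convergence of local graphs.
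\item[(R4)] A member of $\cM$ can be approximated in $C^1$ by smooth manifolds, with an arbitrarily small loss of reach \cite{KLW}. A slight dilation then shows that smooth manifolds of reach strictly greater than $\tau$ are dense in $\cM$.
\end{enumerate}

A property holds for a \emph{typical} point of a complete metric space if it fails only on a countable union of nowhere dense sets. By Baire's theorem it then holds on a dense set.

\begin{definition}\textbf{\emph{(Path isometry)}}
Let $\U\subset\M$ be relatively open. A map $\Phi:\U\to\R^m$ is a $\Delta$-path isometry if it is a homeomorphism onto its image and satisfies \eqref{eq:path} for all curves in $\U$. It is length-preserving if $\Delta=0$. It has reach at least $\rho$ if $\Phi(\U)$ is relatively open in a closed set of reach at least $\rho$.
\end{definition}

No differentiability is required of $\Phi$. When $\U=\M$, the last condition holds as soon as $\rch(\Phi(\M))\ge\rho$.

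\section{Results}\label{sec:results}

We first turn the hypothesis on reach into an analytic one. The following fact is proved, in a quantitative form, in Appendix~\ref{app:reg}.

\begin{proposition}\label{prop:reg}\textbf{\emph{(Regularity)}}
A length-preserving map of positive reach, defined on an open subset of a manifold in $\cM$, is a $C^{1,1}$ isometric immersion.
\end{proposition}

Rigidity will come from \emph{translation surfaces} $F(x,y)=f(x)+h(y)$. For any map $G$, the function $\langle G_{xx},G_{yy}\rangle-|G_{xy}|^2$ is determined by $g_G$. For a translation surface it is the kernel $\langle f''(x),h''(y)\rangle$, whose rank can equal the ambient dimension. This rank constrains an isometric map $G$ on any square where $G_{xy}$ is nearly constant. A bounded mixed derivative cannot oscillate at every scale, so we place kernels of full rank at many scales. The outcome is the next estimate, proved in Appendix~\ref{app:key}.

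\begin{proposition}\label{prop:key}\textbf{\emph{(Rank at many scales)}}
Let $1\le r\le n$ and $J\ge\max(r,2)$ be integers, and let $0<\eta\le1$. There are smooth $f,h:\R\to\R^n$, vanishing at $0$ together with their first derivatives and satisfying $\|f''\|,\|h''\|\le\eta$, with the following property. Let $Q=[0,1]^2$ and $\Lambda\ge1$. Let $F_0:Q\to\R^n$ be smooth with $\|D^2F_0\|,\|D^3F_0\|\le\Lambda$, and put $F=F_0+f(x)+h(y)$. Suppose that $G:Q\to\R^m$ is $C^{1,1}$ and
\[
\|D^2G\|\le\Lambda,\qquad\|g_G-g_F\|\le J^{-16J}.
\]
Then, for an absolute constant $C$:
\begin{enumerate}
\item[(i)] if $m<r$, then $\eta^2\le Cr^2\Lambda^2J^{-1/2}$;
\item[(ii)] if $m=r=n$ and $\partial_x\partial_yF_0=0$, then $\big|\int_QG_{xy}\big|^2\le Cn^2\Lambda^4\eta^{-2}J^{-1/2}$.
\end{enumerate}
\end{proposition}

Part (ii) forces an isometric copy of a typical translation surface to be a translation surface too. Linear algebra then gives the following result; see Appendix~\ref{app:trans}.

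\begin{proposition}\label{prop:trans}\textbf{\emph{(Rigid translation surfaces)}}
Let $I$ be a compact interval. For a typical pair $(f,h)\in C^2(I,\R^n)^2$, the map $F=f(x)+h(y)$ has the following property. For every nonempty connected open $\Omega\subset\R^2$ contained in $I^2$, the set $F(\Omega)$ is full, and every $C^{1,1}$ map $G:\Omega\to\R^n$ with $g_G=g_F$ is the composition of $F$ with a rigid motion.
\end{proposition}

A general manifold contains no translation surface. We can, however, insert a very thin one that joins two given points, and this locks the Euclidean distance between them. To avoid losing reach, we first make the manifold almost flat along a long winding arc and then insert the surface along that arc. Appendix~\ref{app:ribbon} gives the details.

\begin{proposition}\label{prop:ribbon}\textbf{\emph{(Inserting a rigid ribbon)}}
Let $\Omega\subset\R^k$ be bounded, open and connected, with $k\ge2$. Let $F$ be a smooth map into $\R^n$ defined near $\overline\Omega$, let $p\ne q$ be rational points of $\Omega$, and let $\eps>0$. There is a $C^2$ map $\widetilde F$, equal to $F$ outside a compact subset of $\Omega$, such that:
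\begin{enumerate}
\item[(i)] $\|\widetilde F-F\|_{C^1}\le\eps$, and for each $x$ there is $\theta\in[0,1]$ with $|D^2\widetilde F(x)-\theta D^2F(x)|\le\eps$;
\item[(ii)] $\widetilde F(\Omega)$ is full, and every $C^{1,1}$ map $G:\Omega\to\R^n$ with $g_G=g_{\widetilde F}$ satisfies $|G(p)-G(q)|=|\widetilde F(p)-\widetilde F(q)|$.
\end{enumerate}
\end{proposition}

Baire's theorem allows us to lock all distances at once. This gives our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}\textbf{\emph{(Typical rigidity)}}
Let $2\le k<n$ and $\tau>0$. For a typical $\M\in\cM(k,n,\tau)$, every nonempty connected open set $\U\subset\M$ is full and has the following property. If $m\le n$ and $\Phi:\U\to\R^m$ is a length-preserving map of positive reach, or more generally a $C^{1,1}$ isometric immersion, then $m=n$ and $\Phi$ is the restriction of a rigid motion.
\end{theorem}

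A compactness argument, in Appendix~\ref{app:stable}, carries the theorem over to near-isometries and to smooth manifolds.

\begin{corollary}\label{cor:stable}\textbf{\emph{(Stability)}}
Let $2\le k<n$ and $\tau,\rho,\eps>0$. There is an open dense set $\mathcal O\subset\cM(k,n,\tau)$, containing every manifold that satisfies the conclusion of Theorem~\ref{thm:main}, with the following property. For each $\M\in\mathcal O$ there is $\Delta>0$ such that every $\Delta$-path isometry $\Phi:\M\to\R^n$ with $\rch(\Phi(\M))\ge\rho$ has full image and is uniformly within $\eps$ of a rigid motion. The smooth members of $\mathcal O$ are dense in $\cM(k,n,\tau)$.
\end{corollary}

The corollary gives no value for $\Delta$. When $m<n$ we can be quantitative, and the perturbation can be taken small in $C^2$. The proof is in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}\textbf{\emph{(Cost of removing a dimension)}}
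Let $\M\subset\R^n$ be a smooth closed submanifold of dimension at least two, let $1\le m<n$, and let $0<\eta<1$. For every sufficiently small $\Delta>0$, depending on these data, there is a smooth diffeomorphism $T$ of $\R^n$ with $\|DT-I\|\le\eta$ and $\|D^2T\|\le\eta/\rch(\M)$ such that every $\Delta$-path isometry $\Phi:T(\M)\to\R^m$ satisfies
\[
\rch\big(\Phi(T(\M))\big)\le\frac{Cm}{\eta}\left(\frac{\log\log(1/\Delta)}{\log(1/\Delta)}\right)^{1/4}\rch(\M).
\]
Here $C$ is an absolute constant.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The classical theory of isometric embeddings associates rigidity with low codimension. Allendoerfer \cite{Allendoerfer} and Berger, Bryant and Griffiths \cite{BBG} derive local rigidity from the algebra of the Gauss equations, which requires the codimension to be small compared with $k$. Efimov \cite{Efimov} found locally unbendable analytic surfaces in $\R^3$. In high codimension, smooth manifolds are flexible \cite{Nash56,PDR}. Flexibility also holds below bounded curvature, by the $C^1$ theorem of Nash and Kuiper \cite{Nash54,Kuiper} and the $C^{1,\alpha}$ embeddings of K\"all\'en \cite{Kallen}. Theorem~\ref{thm:main} shows that at the intermediate regularity expressed by reach, no amount of codimension makes a typical manifold flexible.

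Gromov \cite{Gromov} constructs isometric immersions of smooth manifolds with controlled curvature. His approximation theorems have error terms that depend on the manifold. Cheng \cite{Cheng} gives abstract manifolds of bounded curvature that admit no Euclidean isometric immersion of bounded mean curvature. Our setting differs in that the metric does come from an embedding of positive reach, and the conclusion is that this embedding is unique.

Two ideas in the proofs come from earlier work. Finding a scale at which a bounded derivative is almost constant, and confronting it there with an oscillating Jacobian, is the method of Burago and Kleiner \cite{BK} and McMullen \cite{McMullen}. Tak\'a\v c \cite{Takac} extended it to sums of Jacobians, which is the closest analytic precedent for Proposition~\ref{prop:key}. Those papers construct data for which no solution exists. We must keep one solution and exclude the others, and for this we follow only the mixed derivative and use a rank argument. The cutoff function in Appendix~\ref{app:ribbon}, which changes along an arc while being almost flat on it, is a finite version of an example of Whitney \cite{Whitney}.

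Simple examples show that the hypotheses of Theorem~\ref{thm:main} are needed. If $k=1$, every closed curve has a length-preserving map onto a round circle. If $m=n+1$, we may wrap $\R^n$ around a cylinder of large radius; on $\M$ this preserves lengths and keeps the reach positive. If the image may have zero reach, the Nash--Kuiper theorem supplies many embeddings. Finally, ``typical'' cannot be replaced by ``every''. For large $n$, Nash's theorem embeds each smooth $\M$ smoothly and isometrically in $\R^{n-1}$. By Corollary~\ref{cor:stable}, the reach of such embeddings has no uniform lower bound on any nonempty open subset of $\cM$.

Typicality also depends on the topology. Proposition~\ref{prop:trans} gives rigid surfaces of class $C^2$, but the perturbation in Proposition~\ref{prop:ribbon} is not small in $C^2$. We do not know whether rigidity is typical among $C^2$ embeddings in high codimension. Nor do we claim that the rate in Theorem~\ref{thm:rate} is optimal.

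\section{Applications in Dimensionality Reduction}\label{sec:applications}

A lower bound on the reach is the usual hypothesis for recovering a manifold or its topology from samples \cite{NSW,FILN}. To apply such results after reducing the dimension, one needs a bound on the reach of the image. For random linear projections \cite{BW}, where the target dimension grows with the accuracy, a bound is given in \cite{EW}.

Nonlinear methods often aim to preserve geodesic distances only \cite{Isomap}. Using Nash's spirals, Verma \cite{Verma} achieves any accuracy $\Delta>0$ in a target dimension that does not depend on $\Delta$. Our results show that no method of this kind can also guarantee a fixed reach. Indeed, let $k\ge2$, let $\M\in\cM$ be typical, and let $\Phi_i:\M\to\R^{n-1}$ be $\Delta_i$-path isometries with $\Delta_i\to0$. Corollary~\ref{cor:stable} gives $\rch(\Phi_i(\M))\to0$. This is an asymptotic obstruction: the rate in Theorem~\ref{thm:rate} is slow, and it does not rule out good embeddings at moderate accuracy.

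There is also a positive consequence. For $k\ge2$, the geodesic distances of a typical $\M\in\cM$ determine it up to a rigid motion among all submanifolds of $\R^n$ with positive reach. In particular, they determine its Euclidean distances, its diameter and its reach.

\appendix

\section{Proof of Proposition \ref{prop:reg}\\ (Regularity)}\label{app:reg}

Let $G_t$ denote the convolution of $G$ with a smooth even mollifier supported in the ball of radius $t$.

\begin{lemma}\label{lem:moll}
Let $\Lambda\ge1$, and let $\Phi:\U\to\R^m$ be a $\Delta$-path isometry of reach at least $1/\Lambda$, with $\Delta\le1$. Let $F:\Omega\to\U$ be a $C^{1,1}$ map on an open convex set $\Omega\subset\R^d$, with $\|DF\|\le L$ and $\|D^2F\|\le\Lambda$, and put $G=\Phi\circ F$. For each compact $\Omega_0\subset\Omega$ there is $t_0>0$ such that, for positive $t$ with $\sqrt\Delta\le t\le t_0$,
\[
|G_t-G|\le C\Lambda t^2,\qquad|D^2G_t|\le C\Lambda,\qquad|g_{G_t}-g_F|\le C\Lambda t\qquad\text{on }\Omega_0.
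\]
If $\U=\M$ and $\rch(\Phi(\M))\ge1/\Lambda$, one can take $t_0=c\min\{1/\Lambda,\dist(\Omega_0,\partial\Omega)\}$. The constants $c,C>0$ depend only on $d$ and $L$.
\end{lemma}

\begin{proof}
Take $t_0$ as in the last formula. Consider $x,y$ within $3t$ of $\Omega_0$, with $|x-y|\le2t$. The velocity of the curve $s\mapsto F(x+s(y-x))$, $0\le s\le1$, differs from its mean by at most $\Lambda|x-y|^2$. By Cauchy--Schwarz, its squared length is at most $|F(x)-F(y)|^2+\Lambda^2|x-y|^4$. Through \eqref{eq:path}, this bounds $|G(x)-G(y)|$ from above.

For a lower bound, join $G(x)$ to $G(y)$ by the curve in (R2). This curve lies in $\Phi(\U)$, automatically in the global case and after decreasing $t_0$ in the local case. Pulling it back gives
\[
|F(x)-F(y)|\le(1+\Delta)|G(x)-G(y)|\big(1+\Lambda^2|G(x)-G(y)|^2\big).
\]
Since $\Delta\le t^2$, the two bounds yield
\begin{equation}\label{eq:chords}
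\big||G(x)-G(y)|^2-|F(x)-F(y)|^2\big|\le C\Lambda^2t^4.
\end{equation}
Apply the identity $|a+b-2o|^2=2|a-o|^2+2|b-o|^2-|a-b|^2$ to the images of $x+v,x-v,x$ under $F$ and under $G$. For $|v|\le t$, \eqref{eq:chords} gives
\[
|G(x+v)+G(x-v)-2G(x)|\le C\Lambda t^2.
\]
The mollifier is even, and its second derivatives are even with integral zero. The first two estimates follow, at all points within $t$ of $\Omega_0$. For a unit vector $v$ they imply
\[
t^2|DG_t(x)v|^2=|G(x+tv)-G(x)|^2+O(\Lambda t^3).
\]
The same relation holds for $F$, and \eqref{eq:chords} gives the third estimate.
\end{proof}

If $\Delta=0$, we may let $t\to0$. Then $G$ is $C^{1,1}$, $G_t\to G$ locally in $C^1$, and $g_G=g_F$. This proves Proposition~\ref{prop:reg}.

\section{Proof of Proposition \ref{prop:key}\\ (Rank at Many Scales)}\label{app:key}

All constants $C$ in this appendix are absolute. After a slight dilation of the domain and a mollification, we may assume that $G$ is smooth, with $\|D^2G\|\le\Lambda$ and $\|g_G-g_F\|\le2J^{-16J}$.

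\subsection{Construction}

Set $N=J^2$ and $s_j=N^{-1}(2N^3)^{-j}$. For $0\le j\le J$ we define $x$-intervals and $y$-intervals of level $j$, all of length $s_j$. At level $0$, both families are the $N$ equal subintervals of $[0,1]$.
\begin{itemize}
\item Cut each $x$-interval of level $j$ into $N^2$ equal pieces, and cut the left half of each piece into $N$ equal intervals. These are the $x$-intervals of level $j+1$.
\item Cut each $y$-interval of level $j$ into $N^3$ equal pieces. Their left halves are the $y$-intervals of level $j+1$.
\end{itemize}
A \emph{square of level $j$} is the product of an $x$-interval and a $y$-interval of level $j$.

Regard $\R^r$ as a subspace of $\R^n$. For $\xi\in[0,1]$, put
\[
\phi_i(\xi)=\sqrt2\sin(2\pi i\xi)\quad(1\le i\le r),\qquad
\alpha=\frac{\eta}{3\sqrt{2r}},\qquad a=\alpha(\phi_1,\dots,\phi_r).
\]
Fix a smooth $1$-periodic function $\beta$ with values in $[0,3]$ and mean one that vanishes near $[0,\frac12]$. Define $f''$ as the sum, over all $x$-intervals of levels $j<J$, of the function that equals $a(\xi)\beta(N^2\xi)$ on the interval and zero elsewhere. Here $\xi\in[0,1]$ is the normalized coordinate of the interval. Define $h''$ in the same way from the $y$-intervals and $a(\xi)\beta(N^3\xi)$. Each term vanishes on all intervals of higher level. The supports are therefore disjoint, and $\|f''\|,\|h''\|\le\eta$.

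On an $x$-interval $[x_0,x_0+s_j]$ of level $j<J$, we have
\begin{equation}\label{eq:weak}
\Big|\int_0^\xi\big(f''(x_0+s_ju)-a(u)\big)\,du\Big|\le\frac CN,\qquad0\le\xi\le1.
\end{equation}
To see this, note that terms of lower level vanish. Integration by parts bounds $\int_0^\xi a(u)(\beta(N^2u)-1)\,du$ by $Cr/N^2\le C/N$. Since $a$ has mean zero, the same bound shows that the term belonging to a whole interval of level $j'>j$ contributes at most $C/N$ times the relative length of that interval. These relative lengths sum to $2^{j-j'}$. At most one interval of level $j'$ is incomplete, and its term contributes at most $s_{j'}/s_j$. Summing over $j'$ proves \eqref{eq:weak}. The same estimate holds for $h''$.

\subsection{Choosing a Level}

For a rectangle $P$, let $A_P$ be the average of $G_{xy}$ over $P$, so that $|A_P|\le\Lambda$. Divide a square $S$ of level $j<J$ into $N\times N$ equal \emph{cells} $P$, and let $V_S$ be the mean of $|A_P-A_S|^2$ over these cells.

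We claim that the mean of $A_{S'}$, over the squares $S'\subset P$ of level $j+1$, is within $6\Lambda/N$ of $A_P$. Rescale so that $S$ has side one, keeping second derivatives unchanged. Let $[x_1,x_2]$ be one of the left halves in the $x$-direction, so that $x_2-x_1=1/(2N^2)$. The function
\[
y\longmapsto\frac1{x_2-x_1}\int_{x_1}^{x_2}G_{xy}\,dx=\frac{G_y(x_2,y)-G_y(x_1,y)}{x_2-x_1}
\]
is $4\Lambda N^2$-Lipschitz, and the pieces in the $y$-direction have length $N^{-3}$. Hence averaging over the whole $y$-side of $P$, instead of over the left halves, changes the result by at most $4\Lambda/N$. Likewise, the average of $G_{xy}$ over that whole side is a $2\Lambda N$-Lipschitz function of $x$, and the pieces in the $x$-direction have length $N^{-2}$. Passing to the whole $x$-side costs at most $2\Lambda/N$. This proves the claim.

Let $e_j$ and $v_j$ be the means of $|A_S|^2$ and of $V_S$ over the squares of level $j$. All cells contain equally many squares of the next level. The claim and Jensen's inequality give
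\[
e_{j+1}\ge e_j+v_j-12\Lambda^2/N.
\]
Since $|A_Q|^2\le e_0$, $e_J\le\Lambda^2$ and $N=J^2$, some level $j<J$ satisfies
\begin{equation}\label{eq:level}
v_j\le C\Lambda^2/J,\qquad|A_Q|^2\le e_j+12\Lambda^2/J.
\end{equation}

\subsection{Comparing Two Kernels}

Fix a square $S$ of this level, with lower left corner $z$. Replace $F$ and $G$ by the maps $s_j^{-2}F(z+s_j\,\cdot)$ and $s_j^{-2}G(z+s_j\,\cdot)$ on $[0,1]^2$. The bounds on second derivatives are unchanged. Since $J^{-16J}=N^{-8J}\le s_j^2N^{-2}$, we now have $\|g_G-g_F\|\le2N^{-2}$.

Let $a_0,b_0,B$ be the values at $z$ of $\partial_x^2F_0,\partial_y^2F_0,\partial_x\partial_yF_0$. Let $\bar F$ have the same derivative as $F$ at the origin, and
\[
\bar F_{xx}=a_0+a(x),\qquad\bar F_{yy}=b_0+a(y),\qquad\bar F_{xy}=B.
\]
By \eqref{eq:weak}, the bound on $D^3F_0$, and $s_j\le1/N$,
\begin{equation}\label{eq:Fmodel}
\|DF-D\bar F\|\le C\Lambda/N.
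\end{equation}
Next let $\bar G(x,y)=G(x,0)+G(0,y)+A_Sxy$, and write $\bar G_{xx}=\tilde a(x)$ and $\bar G_{yy}=\tilde b(y)$. The function $(G-\bar G)_x=\int_0^y(G_{xy}-A_S)$ is $C\Lambda$-Lipschitz. Round $y$ down to a multiple of $1/N$ and average $x$ over its column of cells. This changes the function by at most $C\Lambda/N$, and turns it into $N^{-1}\sum(A_P-A_S)$, summed over some of the cells in that column. The $y$-derivative is treated symmetrically. By Cauchy--Schwarz,
\begin{equation}\label{eq:Gmodel}
\|DG-D\bar G\|_{L^2}\le C\big(\sqrt{V_S}+\Lambda/N\big).
\end{equation}

For a smooth map $H$ with induced metric $(g_{il})$, direct differentiation gives
\begin{equation}\label{eq:gauss}
K(H):=\langle H_{xx},H_{yy}\rangle-|H_{xy}|^2=\partial_x\partial_yg_{12}-\tfrac12\partial_y^2g_{11}-\tfrac12\partial_x^2g_{22}.
\end{equation}
Also $K(H)=\sum_l[H^l_x,H^l_y]$, where $H^l$ are the components of $H$ and $[u,w]=u_xw_y-u_yw_x$. If $\zeta$ vanishes on the boundary of the square, then $\int\zeta[u,w]=-\int u[\zeta,w]$. Bilinearity and Cauchy--Schwarz therefore give
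\begin{equation}\label{eq:stab}
\Big|\int\zeta\big(K(H)-K(\bar H)\big)\Big|\le C\|D\zeta\|_{L^2}\|DH-D\bar H\|_{L^2}\big(\|D^2H\|+\|D^2\bar H\|\big),
\end{equation}
whatever the dimension of the target.

Let $\phi_0(\xi)=\frac\pi2\sin(\pi\xi)$. It has integral one and is orthogonal to $\phi_1,\dots,\phi_r$. For $c=(c_0,c')$ and $d=(d_0,d')$ in $\R\times\R^r$, put
\[
\phi_c=\sum_{i=0}^rc_i\phi_i,\qquad\zeta(x,y)=\phi_c(x)\phi_d(y).
\]
Then $\zeta$ vanishes on the boundary and $\|D\zeta\|_{L^2}\le Cr|c||d|$. The integral of $|D^2\zeta|$ over the square and that of $|D\zeta|$ over its boundary are at most $Cr^2|c||d|$. Two integrations by parts in \eqref{eq:gauss} thus bound $|\int\zeta(K(G)-K(F))|$ by $Cr^2N^{-2}|c||d|$. Combining this with \eqref{eq:Fmodel}, \eqref{eq:Gmodel} and \eqref{eq:stab}, we can compare $\int\zeta K(\bar G)$ with $\int\zeta K(\bar F)$. The result is
\begin{multline}\label{eq:kernel}
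\Big|\Big\langle\int\phi_c\tilde a,\int\phi_d\tilde b\Big\rangle-\langle c_0a_0+\alpha c',\,d_0b_0+\alpha d'\rangle\\
-c_0d_0\big(|A_S|^2-|B|^2\big)\Big|\le E_S|c||d|,
\end{multline}
where $E_S=Cr\Lambda(\sqrt{V_S}+\Lambda/N)$. By \eqref{eq:level}, the mean of $E_S$ over the squares of level $j$ is at most $Cr\Lambda^2J^{-1/2}$.

\subsection{Counting Dimensions}

Suppose that $m<r$. The linear map $c\mapsto\int\phi_c\tilde a\in\R^m$ vanishes at some unit vector with $c_0=0$. Taking $d=c$ in \eqref{eq:kernel} gives $\alpha^2\le E_S$. Since $\alpha^2=\eta^2/(18r)$, averaging over $S$ proves (i).

Now suppose that $m=r=n$ and $B=0$. The same linear map vanishes at some unit vector $c\in\R^{n+1}$. Put $w=c_0a_0+\alpha c'$. The choices $d=(0,w)$ and $d=(1,-b_0/\alpha)$ in \eqref{eq:kernel} give
\[
\alpha|w|\le E_S,\qquad|c_0||A_S|^2\le2\Lambda E_S/\alpha.
\]
By the first inequality, $1\le|c_0|+|c'|\le2\Lambda|c_0|/\alpha+E_S/\alpha^2$. Multiply this by $|A_S|^2$, and use the second inequality and $|A_S|\le\Lambda$. We obtain $|A_S|^2\le5\Lambda^2E_S/\alpha^2$. Averaging over $S$ and applying \eqref{eq:level} proves (ii).

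\section{Proof of Proposition \ref{prop:trans}\\ (Rigid Translation Surfaces)}\label{app:trans}

Fix an integer $\Lambda\ge1$ and an axis-parallel square $Q\subset I^2$ with rational vertices. Consider the pairs $(f,h)$ for which some $C^{1,1}$ map $G:Q\to\R^n$ has $g_G=g_F$, $\|D^2G\|\le\Lambda$ and $|A_Q|\ge1/\Lambda$. As before, $A_Q$ is the average of $G_{xy}$, and it is determined by the values of $G$ at the vertices. By Arzel\`a--Ascoli, this set of pairs is closed.

It also has empty interior. Start from any smooth pair, rescale $Q$ to the unit square, and add the curves of Proposition~\ref{prop:key} with $r=n$. The perturbation has size $O(\eta)$ in $C^2(I)$, for any chosen $\eta$. Apply part (ii) with a constant that bounds both $\Lambda$ and the derivatives of the rescaled smooth pair. For large $J$ it gives $|A_Q|<1/\Lambda$.

Next fix a rational subinterval of $I$. The matrices $f'(x)f'(x)^T$, for $x$ in this subinterval, span all symmetric matrices for an open dense set of $f$. Indeed, finitely many points witness the condition, and $f'$ can be perturbed freely at finitely many points. The same holds for $h$.

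A typical pair satisfies all of these countably many conditions. In particular, $f'$ and $h'$ span $\R^n$ on every subinterval, so $F(\Omega)$ is full. Let $G$ be as in the statement. Then $A_Q=0$ for every rational square in $\Omega$, so $G_{xy}=0$ almost everywhere. On any open rectangle in $\Omega$ we can therefore write $G=\tilde f(x)+\tilde h(y)$, and $g_G=g_F$ reads
\[
\langle\tilde f'(x),\tilde h'(y)\rangle=\langle f'(x),h'(y)\rangle,\qquad|\tilde f'|=|f'|,\qquad|\tilde h'|=|h'|.
\]
Choose points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ at which the values of $f'$ and of $h'$ form bases. The matrix $(\langle\tilde f'(x_i),\tilde h'(y_l)\rangle)$ is invertible, so the values of $\tilde f'$ and of $\tilde h'$ at these points form bases too. The first equation now shows that $\tilde f'=Of'$ and $\tilde h'=\widehat Oh'$ for constant matrices with $O^T\widehat O=I$. The second equation and the spanning condition give $O^TO=I$. Hence $\widehat O=O$, and $G=OF+b$ on the rectangle. By fullness, the rigid motions of overlapping rectangles agree. Since $\Omega$ is connected, the proof is complete.

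\section{Proof of Proposition \ref{prop:ribbon}\\ (Inserting a Rigid Ribbon)}\label{app:ribbon}

Here $C$ depends only on $k$. We may assume $\eps\le1$, and it suffices to prove (i) with $C\eps$ in place of $\eps$. Put $\lambda=\|D^2F\|+1$, with the supremum taken over $\overline\Omega$.

\subsection{An Almost Flat Cutoff}

Let $\sigma>0$, and let $L$ be a large integer. For each coordinate vector $e_l$, take the segment from $0$ to $e_l$ and alter it inside the ball $B(e_l/2,1/4)$. We make it a smooth embedded arc $\Gamma_l$ that winds back and forth and contains, in this ball, $L$ disjoint straight segments of length $1/10$. This is possible because $k\ge2$. The arcs $z+\Gamma_l$, for $z\in\Z^k$ and $1\le l\le k$, meet only at lattice points. Let $Z$ be their union.

On a thin neighborhood of $\Gamma_l$, define a smooth function $\omega_l$ that equals $0$ near $0$ and $1$ near $e_l$, as follows. Near each of the $L$ segments, it depends only on the coordinate along the segment and rises by $1/L$, following a fixed profile. Elsewhere it is locally constant. Its first two derivatives are $O(1/L)$.

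Set $\psi=1-\omega_l$ near $\Gamma_l$, $\psi=\omega_l(\cdot+e_l)$ near $\Gamma_l-e_l$, and $\psi=0$ near the other arcs. Extend $\psi$ by a cutoff to a smooth function supported in the unit ball. For large $L$,
\begin{equation}\label{eq:flat}
|D\psi|+|D^2\psi|\le\sigma\qquad\text{on }Z.
\end{equation}
Near each arc $z+\Gamma_l$, the two translates of $\psi$ centered at its endpoints sum to one, and all other lattice translates vanish. Away from $Z$ we only use that $\|\psi\|_{C^2}$ is finite.

\subsection{Flattening Along an Arc}

Choose $\sigma$ so that $C\sigma\lambda\le\eps$, and then $\delta\in(0,1)$ so that $C\delta\lambda\|\psi\|_{C^2}\le\eps$. We construct smooth maps $F_i$ and decreasing connected open sets $\Omega_i\ni p,q$, starting from $F_0=F$ and $\Omega_0=\Omega$, such that
\begin{equation}\label{eq:induct}
|D^2F_i-(1-\delta)^iD^2F|<\eps\qquad\text{on }\Omega_i.
\end{equation}
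In particular, $|D^2F_i|\le\lambda$ on $\Omega_i$.

Given $F_i$, take an arbitrarily small $\mu>0$ with $p,q\in\mu\Z^k$. Join $p$ to $q$ by a simple path in this lattice whose $2\mu$-neighborhood lies in $\Omega_i$. For each vertex $z$ of the path, let $\ell_z$ be the affine Taylor polynomial of $F_i$ at $z$, and set
\[
F_{i+1}(x)=F_i(x)+\delta\sum_z\psi\Big(\frac{x-z}\mu\Big)\big(\ell_z(x)-F_i(x)\big).
\]
On $B(z,\mu)$ we have $|D^j(\ell_z-F_i)|\le\lambda\mu^{2-j}$ for $j=0,1,2$, and these balls have bounded overlap. Thus $F_{i+1}-F_i$ has compact support in $\Omega_i$, is $O(\mu)$ in $C^1$, and has second derivative at most $\eps$.

Replace each edge of the lattice path by the corresponding arc of $\mu Z$. Near the resulting path the cutoffs sum to one, so \eqref{eq:flat} gives
\[
|D^2F_{i+1}-(1-\delta)D^2F_i|\le C\sigma\delta\lambda\le\delta\eps
\]
on the path. Therefore \eqref{eq:induct} holds there for $i+1$. Let $\Omega_{i+1}\subset\Omega_i$ be a connected neighborhood of the path on which it still holds.

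Stop when $(1-\delta)^i\lambda\le\eps$, and call the final map and set $F_*$ and $\Omega_*$. The number of steps does not depend on the values of $\mu$, so we can arrange $\|F_*-F\|_{C^1}\le\eps$. On $\Omega_i\setminus\Omega_{i+1}$ we have $D^2F_*=D^2F_{i+1}$, which is within $2\eps$ of $(1-\delta)^iD^2F$. On $\Omega_*$ we have $|D^2F_*|\le2\eps$.

\subsection{The Ribbon}

Choose a smooth embedded unit-speed arc $\gamma:I\to\Omega_*$ with $\gamma(0)=p$ and $\gamma(s_1)=q$, where $[0,s_1]$ lies in the interior of the compact interval $I$. Let $\nu_1,\dots,\nu_{k-1}$ be a smooth orthonormal frame of its normal spaces. We use the tubular coordinates $(s,t)\mapsto\gamma(s)+\sum_lt_l\nu_l(s)$, whose Jacobian is orthogonal at $t=0$.

Put $E(s,t_1)=F_*(\gamma(s)+t_1\nu_1(s))$, and choose $c>0$ with $c^2|E_{ss}(s,0)|\le\eps$ on $I$. Define smooth curves $f_0,h_0$ by
\[
f_0+h_0=E(\cdot,0),\qquad c(f_0'-h_0')=E_{t_1}(\cdot,0),
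\]
and let $W(s,t_1)=f_0(s+ct_1)+h_0(s-ct_1)$. Then $W$ and $E$ agree to first order at $t_1=0$. There we have $|W_{t_1t_1}|=c^2|E_{ss}|\le\eps$ and $|E_{t_1t_1}|\le2\eps$. Hence $W-E=t_1^2R(s,t_1)$, where $R$ is smooth and $|R(s,0)|\le2\eps$.

Let $\chi_1$ be a cutoff supported in the interior of $I$ and equal to one near $[0,s_1]$. Let $\chi_2$ be a fixed cutoff on $\R^{k-1}$, equal to one near the origin. Add to $F_*$ the map
\[
\chi_1(s)\,\chi_2(t/w)\,t_1^2R(s,t_1).
\]
As $w\to0$, its $C^1$ norm and all its second derivatives involving $s$ are $O(w)$. Its second derivatives in $t$ are at most $C\eps+O(w)$. For small $w$ it is therefore supported in $\Omega_*$ and has $C^2$ norm at most $C\eps$ in the original coordinates. The new map equals $W$ on a two-dimensional strip around $\gamma([0,s_1])$, contained in the surface $t_2=\dots=t_{k-1}=0$.

Keeping $w$ and the cutoffs fixed, replace $(f_0,h_0)$ in the definition of $W$ by a pair from Proposition~\ref{prop:trans}. Such pairs are dense, so the further change can be made smaller than $\eps$ in $C^2$. The resulting map $\widetilde F$ satisfies (i), with $\theta=0$ on $\Omega_*$.

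In the coordinates $x=s+ct_1$, $y=s-ct_1$ on the strip, $\widetilde F$ is the translation surface of Proposition~\ref{prop:trans}, so its image is full. If $G$ is as in (ii), its restriction to the strip is $C^{1,1}$ and induces the same metric. It therefore differs from $\widetilde F$ by a rigid motion on the strip, which contains $p$ and $q$. This proves (ii).

\section{Proof of Theorem \ref{thm:main}\\ (Typical Rigidity)}\label{app:main}

\subsection{The Exceptional Sets}

A \emph{box} is a product $\mathbb B=\Omega\times\Omega'\subset\R^k\times\R^{n-k}$ of bounded open rectangles with rational vertices, after some permutation of the coordinates. Let $\cM_{\mathbb B}$ consist of those $\M\in\cM$ that, in some larger box containing $\overline{\mathbb B}$, are the graph of a $C^{1,1}$ function with values in $\Omega'$. Write $F_\M:\overline\Omega\to\M$ for the graph parametrization. By (R3), $\cM_{\mathbb B}$ is open, and $F_\M$ depends continuously on $\M$ in $C^1$. There are countably many boxes, and each point of each $\M\in\cM$ lies in arbitrarily small boxes $\mathbb B$ with $\M\in\cM_{\mathbb B}$.

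Fix a box, rational points $p\ne q$ in $\Omega$, and an integer $\Lambda\ge1$. Call $\M\in\cM_{\mathbb B}$ \emph{exceptional} if $F_\M(\Omega)$ is not full, or if some $C^{1,1}$ map $G:\overline\Omega\to\R^n$ satisfies $g_G=g_{F_\M}$, $\|D^2G\|\le\Lambda$ and
\begin{equation}\label{eq:bad}
\big||G(p)-G(q)|-|F_\M(p)-F_\M(q)|\big|\ge1/\Lambda.
\end{equation}
By Arzel\`a--Ascoli, the exceptional set is relatively closed in $\cM_{\mathbb B}$.

\subsection{They Are Nowhere Dense}

By (R4), it suffices to approximate a smooth $\M\in\cM_{\mathbb B}$ with $\rch(\M)>\tau$ by manifolds in $\cM$ that are not exceptional. Apply Proposition~\ref{prop:ribbon} to $F=F_\M$, and replace the piece $F(\Omega)$ of $\M$ by $\widetilde F(\Omega)$. For small $\eps$ this gives an embedded $C^2$ manifold $\widetilde\M$, which tends to $\M$ in $C^1$ as $\eps\to0$.

We check that $\rch(\widetilde\M)\ge\tau$. Fix $\tau<\tau'<\rch(\M)$. The normal curvature of the new piece in a direction $v$ is
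\[
\frac{\dist\big(D^2\widetilde F(v,v),\operatorname{im}D\widetilde F\big)}{|D\widetilde Fv|^2}.
\]
By Proposition~\ref{prop:ribbon}(i), this is at most $1/\rch(\M)+O(\eps)$. For small $\eps$, all normal curvatures of $\widetilde\M$ are thus at most $1/\tau'$. Taylor's formula along a shortest path gives
\[
\dist(y-x,\T_x\widetilde\M)\le d(x,y)^2/(2\tau'),
\]
where $d$ is the geodesic distance of $\widetilde\M$. By (R2) for $\M$ and by $C^1$ convergence, there is $r_0>0$, independent of small $\eps$, such that $d(x,y)^2\le(\tau'/\tau)|x-y|^2$ whenever $|x-y|\le r_0$. This proves the inequality in (R1) for such pairs. For $|x-y|\ge r_0$, it follows from $C^1$ convergence, because $\M$ satisfies it with $\tau'$ in place of $\tau$. Hence $\widetilde\M\in\cM$, and $\widetilde\M\in\cM_{\mathbb B}$ for small $\eps$.

We have $\widetilde F=F_{\widetilde\M}\circ b$, where $b$ consists of the first $k$ components of $\widetilde F$. The map $b$ is a $C^2$ diffeomorphism of $\Omega$ within $\eps$ of the identity. In particular, $F_{\widetilde\M}(\Omega)$ is full. If $G$ is $C^{1,1}$ with $g_G=g_{F_{\widetilde\M}}$, then Proposition~\ref{prop:ribbon}(ii) applies to $G\circ b$. So the left side of \eqref{eq:bad}, for $\widetilde\M$, vanishes at the pair $b(p),b(q)$. The maps $G$ and $F_{\widetilde\M}$ induce the same metric, so their Lipschitz constants are bounded independently of $G$ and $\eps$. At the pair $p,q$ the left side is therefore $O(\eps)$. For small $\eps$, the manifold $\widetilde\M$ is not exceptional.

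\subsection{Conclusion}

A typical $\M$ avoids all of these countably many exceptional sets, and its nonempty open subsets are full. Let $\Phi$ be as in the theorem, and regard $\R^m$ as a subspace of $\R^n$. By Proposition~\ref{prop:reg}, $\Phi$ is a $C^{1,1}$ isometric immersion.

Take any box with $\M\in\cM_{\mathbb B}$ and $F_\M(\overline\Omega)\subset\U$, and put $G=\Phi\circ F_\M$. Inequality \eqref{eq:bad} fails for all rational $p,q$ and all large $\Lambda$. Hence $\Phi$ preserves all Euclidean distances on $F_\M(\Omega)$, and agrees there with a rigid motion. By fullness, the motions of overlapping pieces coincide. Since $\U$ is connected, $\Phi$ is the restriction of a single rigid motion. Its image is full, so $m=n$.

\section{Proof of Corollary \ref{cor:stable}\\ (Stability)}\label{app:stable}

Let $\M$ satisfy the conclusion of Theorem~\ref{thm:main}. We show that the stated property holds on a neighborhood of $\M$. Otherwise there are $\M_i\to\M$ and $i^{-2}$-path isometries $\Phi_i:\M_i\to\R^n$, with $\rch(\Phi_i(\M_i))\ge\rho$, for which it fails.

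Cover $\M$ by finitely many boxes in which it is a graph. They also cover $\M_i$ for large $i$. The maps $\Phi_i\circ F_{\M_i}$ are uniformly Lipschitz, and $\M$ is connected. After translating the images and passing to a subsequence, these maps converge uniformly to $\Phi\circ F_\M$ in every box, for one map $\Phi:\M\to\R^n$. By (R3), Lemma~\ref{lem:moll} applies with $t=1/i$ and with constants independent of $i$. The mollified maps have bounded second derivatives and the same limit, and their metrics tend to $g_{F_\M}$. Thus $\Phi$ is a $C^{1,1}$ isometric immersion, and hence the restriction of a rigid motion $\Psi$.

It follows that $\sup_{\M_i}|\Phi_i-\Psi|\to0$. Since $\Psi(\M)$ is full, so is $\Phi_i(\M_i)$ for large $i$. This is a contradiction. Let $\mathcal O$ be the union of the open neighborhoods so obtained. It is dense by Theorem~\ref{thm:main}, and its smooth members are dense by (R4).

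\section{Proof of Theorem \ref{thm:rate}\\ (Cost of Removing a Dimension)}\label{app:rate}

Normalize so that $\rch(\M)=1$, $0\in\M$, and $\T_0\M$ is spanned by the first coordinate vectors. Let $\varphi$ be the graph parametrization at $0$, restricted to its first two variables. Choose $\ell\in(0,1]$ so small that $\|D\varphi\|\le2$ on $[-\ell,2\ell]^2$, and that $F_0(u)=\ell^{-2}\varphi(\ell u)$ has $\|D^2F_0\|,\|D^3F_0\|\le2$ on $[-1,2]^2$. Set
\[
J=\left\lfloor\frac{\log(1/\Delta)}{64\log\log(1/\Delta)}\right\rfloor,\qquad\text{so that}\quad J^{-16J}\ge\Delta^{1/4}.
\]
Take $f,h$ from Proposition~\ref{prop:key}, with $r=m+1$ and with $c_1\eta$ in place of $\eta$. Let $\chi$ be a smooth function equal to one on $[0,6]$ and to zero on $[7,\infty)$, and define
\[
T(z)=z+\ell^2\chi(|z|/\ell)\big(f(z_1/\ell)+h(z_2/\ell)\big).
\]
For a small absolute constant $c_1$, we have $\|DT-I\|\le\eta<1$ and $\|D^2T\|\le\eta$, so $T$ is a diffeomorphism. On $[-1,2]^2$,
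\[
\ell^{-2}T(\varphi(\ell x,\ell y))=F_0(x,y)+f(x)+h(y)=:F(x,y).
\]

Put $\Lambda=c_2\eta J^{1/4}/m$, which tends to infinity as $\Delta\to0$. Suppose that a $\Delta$-path isometry $\Phi:T(\M)\to\R^m$ has an image of reach at least $1/\Lambda$. For small $\Delta$, Lemma~\ref{lem:moll} applies to $T\circ\varphi$ with $d=2$, $L=4$ and $t=\sqrt\Delta$. After rescaling, it gives a smooth map $G:[0,1]^2\to\R^m$ with
\[
\|D^2G\|\le C\Lambda,\qquad\|g_G-g_F\|\le C\ell^{-2}\Lambda\sqrt\Delta\le\Delta^{1/4}.
\]
Proposition~\ref{prop:key}(i) now yields $c_1^2\eta^2\le Cm^2\Lambda^2J^{-1/2}=Cc_2^2\eta^2$. This is false for a small absolute constant $c_2$. The reach of the image is therefore less than $1/\Lambda$, which is the stated bound.

\end{document}
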